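# Contextual Restless Bandits under Random Contexts: The Selection Ratio Is the Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what fraction of the optimal reward an efficient policy can guarantee in contextual restless bandits (CRB) when the global context is random. Suppose that rewards are nonnegative and that a fraction $\alpha$ of the $N$ arms may be activated at each time. Committing to the best $\alpha N$ arms and ignoring the others earns a fraction $\alpha$ of the optimum. Under the randomized Exponential Time Hypothesis, we prove that no polynomial-time policy guarantees a larger constant. This holds even for a large population of identical arms whose context is a sequence of fair coin flips. We also give a policy that plans for random groups of logarithmically many arms and earns a fraction $1-\epsilon$ of the optimum, for arbitrary arms and context chains. The bounds match: every fixed ratio strictly between $\alpha$ and $1$ takes time $n^{\Theta(\log n)}$, where $n$ bounds the input length and the effective horizon.

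## I. Introduction

Restless bandits [1], [2] describe the allocation of a limited number of activations among arms that evolve as Markov decision processes (MDPs). *Contextual* restless bandits (CRB), proposed by Chen and Hou [3] for demand response, add an exogenous Markov chain, such as the weather, that affects all arms at once. Brown and Zhang [4] had studied a closely related model with shared signals. The usual approach to such problems relies on a large population. One relaxes the budget, solves a problem for each arm, and argues that the relaxation costs little per arm.

However, this argument depends on the nature of the context. Reference [3] bounds the relaxation gap by $\mathcal O(\sqrt N)$ for identical arms started in steady state, assuming that the context is *periodic*. Its simulations suggest that periodicity might be unnecessary. For any deterministic context sequence, a time-indexed linear program (LP) gives a near-optimal policy for large populations [5], [6]. With a random context, the distribution of arm states stays random in the limit and can depend on the whole context history. This raises the question studied here: *once periodicity is dropped, what can any efficient policy guarantee?*

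Earlier negative results concern particular methods. Reference [4] shows that its Lagrangian relaxation need not be asymptotically tight. Tang et al. [7] show that an index policy can have asymptotic ratio at most $5/6$ in a variant of CRB where the budgets are also chosen. On the positive side, the dynamic fluid policy of [4] is asymptotically optimal, but it requires solving a dynamic program over state distributions. The scenario tree of that program is exponential in the horizon, and general cutting-plane bounds are exponential in the state dimension [8]. The classical PSPACE-hardness of restless bandits [9] does not answer the question, since the LP policies above overcome it for large populations with proportional budgets.

*Our Contributions.* Let $\alpha$ be the selection ratio, that is, the fraction of arms that may be activated. We obtain three results.

1) We design a group policy (Algorithm 1) that earns a fraction $1-\epsilon$ of the optimum in quasi-polynomial time. It allows heterogeneous arms and any context chain, and it needs no mixing or indexability condition. Its running time is polynomial when the number of states per arm is bounded.

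2) We encode a formula of size $m$ in an arm model of size $2^{\mathcal O(\sqrt m)}$ driven by fair coin flips. For every large $N$, the optimal reward per arm is nearly $1$ if the formula is unsatisfiable and at most about $\alpha$ otherwise (Theorem 2).

3) Consequently, under the randomized Exponential Time Hypothesis, the best polynomial-time ratio is exactly $\alpha$, and every fixed ratio in $(\alpha,1)$ has complexity $n^{\Theta(\log n)}$ (Theorem 3). To our knowledge, neither side of this characterization was known.

Several ingredients come from earlier work. Random partitioning is used for static resource allocation in [10], and simulated arms are used in [11]. Interactive proofs have been applied to the hardness of stochastic optimization in [12]. Our protocol combines the sum-check method [13], [14], the circuit reduction of [15], and a change of alphabet in the spirit of [16]. The arms keep Freivalds fingerprints [17], as in annotated data streams [18]. Enumerating all short proofs is an idea from [19], and reductions of size $2^{\mathcal O(\sqrt m)}$ appear in [20]. The new step is to let the *budget constraint* perform the verifier's final test, which no single arm has enough memory to perform.

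Section II states the model. Section III develops the policies, Section IV establishes the lower bound, and Section V concludes. The longer proofs are in the appendices.

*Notations.* We write $[N]:=\{1,\dots,N\}$, $\mathbb I(\cdot)$ for the indicator function, and $\otimes$ for the Kronecker product.

## II. Problem Formulation

### A. Contextual Restless Bandits (CRB)

We use the model of [3] with known kernels. There are $N$ arms with a finite state space $\mathcal S$ and actions $\{0,1\}$. The global context $g_t$ follows a Markov chain with kernel $G$ on a finite set $\mathcal G$, unaffected by the arms.

At time $t$, the decision-maker sees $g_t$ and all states $s_{i,t}$, and then chooses actions $a_{i,t}$. Arm $i$ pays $r_{i,t}=R_i(g_t,s_{i,t},a_{i,t})\in[0,1]$ and moves according to $P_i(\cdot\mid g_t,s_{i,t},a_{i,t})$, independently of the other transitions. The initial context and states are given. The problem is

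$$
(\textbf{Primal}):\qquad V^N_{\rm Pri}:=\max_\pi\ \mathbb E_\pi\Big[\sum_{t=0}^\infty\sum_{i=1}^N\beta^t r_{i,t}\Big]
\quad\text{s.t.}\quad \sum_{i=1}^N a_{i,t}\le C_{g_t}\ \ \forall t, \tag{1}
$$

where $\beta\in(0,1)$. Policies may be randomized and history dependent. We fix a rational $\alpha\in(0,1)$ and consider integer budgets with $C_g\ge\alpha N$ for all $g$.

The Relaxed problem of [3] imposes the budget only in discounted expectation, separately for each context. Its value satisfies $V^N_{\rm Rel}\ge V^N_{\rm Pri}$.

### B. Approximation Ratio and Running Time

Let $H:=1/(1-\beta)$ be the effective horizon. An instance lists all its data, including the tables of every arm, as rational numbers in binary. Its *size* $n$ is the larger of its bit length and $\lceil H\rceil$. Thus $N$, $H$ and $|\mathcal G||\mathcal S|$ are at most $n$, and every positive number in the input is at least $2^{-n}$.

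An algorithm *achieves ratio $\rho$ in time $f(n)$* if it executes a feasible policy with expected reward at least $\rho V^N_{\rm Pri}$ on every instance, using time at most $f(n)$ for preprocessing and for each decision. It *estimates the value within ratio $\rho$* if it outputs a number in $[\rho V^N_{\rm Pri},V^N_{\rm Pri}]$.

## III. Policy Design via Random Partition

This section first records the baseline guarantee and then improves it by planning for small groups of arms jointly.

### A. Commitment Policy

Let $U_i$ be the optimal value of arm $i$ when it has no budget constraint. The *commitment policy* selects the $\lceil\alpha N\rceil$ arms with the largest $U_i$, controls each of them optimally, and never activates the others.

**Lemma 1.** *The commitment policy is feasible, runs in polynomial time, and earns at least $\alpha V^N_{\rm Rel}\ge\alpha V^N_{\rm Pri}$.*

*Proof.* It is feasible because $\lceil\alpha N\rceil\le C_g$. Each $U_i$ is the value of an MDP on $\mathcal G\times\mathcal S$ and can be computed by LP. No policy extracts more than $U_i$ from arm $i$, so $V^N_{\rm Rel}\le\sum_iU_i$. The selected arms earn at least $\alpha\sum_iU_i$, and the others earn at least zero. ∎

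### B. Group Policy

Fix $\epsilon\in(0,1/4)$ and set

$$
T:=\Big\lceil n\Big(4n^2+\ln\frac{n^2}{\epsilon}\Big)\Big\rceil,\qquad
L:=\Big\lceil\frac{24\ln(T/\epsilon)}{\alpha\epsilon^2}\Big\rceil. \tag{2}
$$

**Lemma 2.** *An optimal policy earns at least $(1-\epsilon)V^N_{\rm Pri}$ at times $t<T$.*

*Proof.* We may assume $V^N_{\rm Pri}>0$. Then some arm can reach a positive reward along a positive-probability path in $\mathcal G\times\mathcal S$ with fewer than $n$ steps. Since $C_g\ge1$, it is feasible to play the actions of this path while all other arms stay passive. Each step contributes three factors of at least $2^{-n}$, from $G$, $P_i$ and $\beta$. Hence

$$V^N_{\rm Pri}\ge2^{-3n(n-1)-n}\ge e^{-4n^2}.$$

The reward from time $T$ onward is at most $NH\beta^T\le n^2e^{-T/n}\le\epsilon e^{-4n^2}$. ∎

---

**Algorithm 1:** Group Policy for the CRB Problem.

1. If $N<L$, solve (1) exactly and use its optimal policy. Otherwise, continue.
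2. Set $J\leftarrow\lfloor N/L\rfloor$ and $k\leftarrow\lfloor(1-\epsilon)N/J\rfloor$.
3. Order the arms uniformly at random. Let $I_1,\dots,I_J$ be the first $J$ consecutive groups of $k$ arms.
4. For each $j\in[J]$, solve exactly the CRB problem with arms $I_j$ and budgets $\lfloor C_g/J\rfloor$.
5. At each time, apply the optimal policy of each group. Leave the remaining arms passive.

---

The group budgets sum to at most $C_g$, so the policy is feasible.

**Theorem 1.** *Algorithm 1 achieves ratio $1-4\epsilon$ in time*

$$
(n/\epsilon)^{\mathcal O\left(\log(2|\mathcal S|)/(\alpha\epsilon^2)\right)}. \tag{3}
$$

*For fixed $\alpha$ and $\epsilon$, its expected reward can be computed deterministically in time $n^{\mathcal O(\log n)}$.*

The proof is in Appendix I. It samples a group from a realized trajectory of the optimal policy, so it needs no assumption on the context chain.

For comparison, suppose that the context sequence is deterministic and $N\ge L$. Then the standard LP approach achieves ratio $1-3\epsilon$ in time polynomial in $n$ and $1/\epsilon$, for any number of states. Appendix I includes the short argument. The next section shows that this fails for random contexts.

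## IV. Computational Hardness Analysis

Our lower bounds use the following standard hypothesis.

**Assumption 1** (Exponential Time Hypothesis, ETH). *For some $c>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $\mathcal O(2^{cm})$. Randomized ETH makes the same assertion for bounded-error randomized algorithms.*

Call a CNF formula *sparse of size $m$* if it has at most $m$ variables and $m$ clauses, each clause has at most three literals, and each variable occurs at most three times. Under ETH, satisfiability of such formulas cannot be decided in time $2^{o(m)}$. This follows from the sparsification lemma [21] and the usual replacement of a variable by a cycle of copies. The randomized version follows in the same way.

### A. A Verifier with Small Memory

A *verifier* reads a sequence of bits on a fixed schedule. Each bit is either a fresh public fair coin or a bit chosen by a *prover*, who knows all earlier coins and has unlimited computing power. The verifier may reject at any step.

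**Lemma 3.** *Fix a field $\mathbb K$ with $q=2^\kappa$ elements. For all large $m$ and every sparse formula $\varphi$ of size $m$, one can construct in polynomial time an extension field $\mathbb F\supseteq\mathbb K$ of size $m^{\mathcal O(1)}$, an integer $d=\mathcal O(\sqrt m)$, and a verifier with the following properties.*

*(P1) It reads $m^{\mathcal O(1)}$ bits and keeps $\mathcal O(\sqrt m)$ bits of memory between steps. Each update takes polynomial time, given $\varphi$.*

*(P2) The coins define a matrix $Y\in\mathbb K^{d\times d}$. Each entry is either always zero or is given, in a fixed binary basis of $\mathbb K$, by $\kappa$ coins at prescribed positions.*

*(P3) If the verifier does not reject, its final memory determines, in polynomial time, $h\in\mathbb F^d$, $u\in\mathbb K^d$ and $v\in\mathbb F$. The vectors $h$ and $u$ depend only on the coins.*

*(P4) Say that the prover wins if the verifier does not reject and*

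$$v=h^\top Yu. \tag{4}$$

*If $\varphi$ is unsatisfiable, some prover always wins. If $\varphi$ is satisfiable, every prover wins with probability at most $3/q$.*

The proof is in Appendix II. The verifier cannot test (4) itself, because it does not store $Y$.

### B. Construction of the Arms

Fix a rational $\eta\in(0,1/2)$ and a power of two $q\ge\max\{2/\alpha,3/\eta\}$. Apply Lemma 3, and let the contexts be independent uniform bits.

The state of an arm consists of a clock, a copy of the verifier's memory, a *key* $z\in\mathbb K^d$, and a *sketch* $w\in\mathbb K^d$. There is also an absorbing state $\bot$ that pays nothing. All arms start in the same state and pass through four stages. Actions have no effect and rewards are zero, except as stated.

- *Key.* At time $0$, the arm draws $z$ uniformly at random and sets $w=0$.

- *Protocol.* The arm runs the verifier and moves to $\bot$ if it rejects. A coin takes one time step and equals the current context. A prover bit takes $q$ time steps, labelled by the elements of $\mathbb K$. The bit is the arm's own action at the step labelled $z_1$, the first coordinate of its key. When a coin belonging to $Y$ arrives, the arm adds that coin's contribution to $Y^\top z$ to its sketch. By (P2), the stage ends with $w^\top=z^\top Y$.

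- *Audit.* This stage has $q^d$ steps, labelled by the vectors $y\in\mathbb K^d$. At step $y$, an arm is *at risk* if

$$z^\top y=w^\top u\qquad\text{and}\qquad h^\top y\ne v. \tag{5}$$

  An arm at risk moves to $\bot$ unless it is activated.

- *Payment.* This stage has $q$ steps, labelled by $\mathbb K$. The arm pays $1$ if it is activated at step $z_1$. After this stage it moves to $\bot$.

Let $T_\varphi$ be the total number of steps, and set $\beta:=1-\eta/(2T_\varphi)$.

The audit turns (4) into a question of congestion. If (4) holds, the arms are at risk at scattered times, and the budget can protect all of them. If it fails, they are all at risk at the same step $y=Yu$.

### C. The Approximation Threshold

**Theorem 2.** *Fix $\alpha$ and $\eta$ as above. For a sparse formula $\varphi$ of large size $m$, the construction takes time $2^{\mathcal O(\sqrt m)}$ and has $|\mathcal S|,H\le2^{\mathcal O(\sqrt m)}$. There is $N_0=\mathcal O(\sqrt m)$ such that, for every $N\ge N_0$ with $C_g\equiv\alpha N$ an integer,*

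$$
\begin{aligned}
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ V^N_{\rm Pri}\ge(1-\eta)N,\\
\varphi\text{ satisfiable}&\ \Longrightarrow\ V^N_{\rm Pri}\le(\alpha+\eta)N.
\end{aligned} \tag{6}
$$

Theorem 2 is unconditional, and its proof is in Appendix III. It leads to the main result.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$ and a ratio $\rho\in(0,1)$.*

*1) If $\rho\le\alpha$, ratio $\rho$ can be achieved, and the value estimated within ratio $\rho$, in polynomial time.*

*2) If $\rho>\alpha$, both tasks can be done in time $n^{\mathcal O(\log n)}$.*

*3) Let $\rho>\alpha$. Under ETH, no deterministic algorithm estimates the value within ratio $\rho$ in time $n^{o(\log n)}$. Under randomized ETH, no algorithm achieves ratio $\rho$ in time $n^{o(\log n)}$.*

*Part 3) holds even for identical arms, independent uniform binary contexts, the constant budget $\alpha N$, and $N\ge(|\mathcal S|H)^c$ for any fixed $c$.*

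*Proof.* Parts 1) and 2) follow from Lemma 1 and Theorem 1. In part 1), the estimate is $\alpha\sum_iU_i$.

For part 3), choose $\eta$ with $\rho(1-\eta)>\alpha+\eta$. Apply Theorem 2 with the least admissible $N\ge\max\{N_0,(|\mathcal S|H)^c\}$. Then $n=2^{\mathcal O(\sqrt m)}$, so $n^{o(\log n)}=2^{o(m)}$. By (6), an estimate within ratio $\rho$ decides whether $\varphi$ is satisfiable.

Now suppose that an algorithm achieves ratio $\rho$ in time $n^{o(\log n)}$. Its expected reward per arm is at least $\rho(1-\eta)$ if $\varphi$ is unsatisfiable, and at most $\alpha+\eta$ otherwise. Simulating it for $T_\varphi$ steps takes time $2^{o(m)}$ and gives an unbiased sample of this reward in $[0,1]$. A constant number of independent runs separates the two cases with probability at least $2/3$. ∎

Since (6) holds for every large $N$, the same lower bound applies to estimating $\lim_N V^N_{\rm Pri}/N$ from the model of one arm. This limit, taken over $N$ with $\alpha N$ an integer, exists by superadditivity. Thus, under ETH, the periodicity assumption of [3] cannot be removed by substituting another polynomial-time relaxation. The worst-case ratio between $V^N_{\rm Pri}$ and any such upper bound is at most $\alpha$. By Lemma 1, the relaxation of [3] already attains this ratio.

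**Remark 1** (Initial states). The gap does not depend on the synchronized start or on $\bot$ being permanent. Define

$$\beta':=1-\eta(1-\beta)/4,\qquad\theta:=1-\beta/\beta'.$$

Use the discount factor $\beta'$, and add a third context that occurs independently with probability $\theta$ at each time $t\ge0$. It pays nothing and returns every arm to the starting state. The other two contexts remain equally likely.

The periods between resets are separate control problems. Because $\beta'(1-\theta)=\beta$, the period following a reset at time $t$ is worth $(\beta')^t\beta V^N_{\rm Pri}$. From any initial arm states, the new optimal value is therefore $V_0+\Lambda V^N_{\rm Pri}$, where $V_0\in[0,N]$ and $\Lambda=\theta\beta/(1-\beta')$. Since $\theta\ge(1-\beta)/2$ and $\beta\ge1/2$, we have $\Lambda\ge1/\eta$. After division by $\Lambda N$, the two cases of (6) become at least $1-\eta$ and at most $\alpha+2\eta$.

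## V. Conclusion

For large populations, one random bit of context per step lowers the best polynomial-time guarantee from nearly $1$ to exactly the selection ratio, assuming randomized ETH. Above that threshold, a small improvement and a near-optimal policy both take time $n^{\Theta(\log n)}$.

These are worst-case statements. The hard instances need many states per arm, so they do not conflict with the simulations in [3], whose demand response model has eight. For such models, Theorem 1 gives a polynomial-time approximation scheme, although its constants are too large for direct use. We have not determined the best dependence of the exponent in (3) on $\alpha$ and $\epsilon$.

## Appendix I: Proof of Theorem 1

We use the following Chernoff bound. Let $X$ be a sum of independent indicators or a hypergeometric variable [22]. If $\mathbb E[X]\le\mu$, then

$$\mathbb P[X\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3},\qquad0<\delta\le1. \tag{7}$$

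*Proof.* If $N<L$, the policy is optimal and only the running time in Step 3) needs checking. Otherwise, $L\le N/J<2L$. Hence $1\le k<2L$ and

$$Jk/N\ge1-\epsilon-1/L\ge1-2\epsilon. \tag{8}$$

Let $V(I)$ be the optimal value of a group $I$ with budgets $\lfloor C_g/J\rfloor$. Each group is a uniform $k$-subset of $[N]$, and rewards are nonnegative. So Algorithm 1 earns at least $J\,\mathbb E_I[V(I)]$.

*Step 1): A feasible policy for one group.* Let $\pi^*$ be optimal for (1). The group simulates the other $N-k$ arms, using the observed contexts and private randomness, and follows $\pi^*$. It becomes passive forever at the first time $\tau$ when $\pi^*$ would activate more than $\lfloor C_{g_\tau}/J\rfloor$ of its arms.

Let $\omega$ be a trajectory of the full system under $\pi^*$, drawn independently of $I$. The simulation can be coupled to agree with $\omega$ before time $\tau$, and $\tau$ is a function of $(\omega,I)$. Let $F_i(\omega):=\sum_{t<T}\beta^tr_{i,t}$. Then

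$$V(I)\ge\mathbb E_\omega\Big[\mathbb I(\tau\ge T)\sum_{i\in I}F_i(\omega)\Big]. \tag{9}$$

*Step 2): The group rarely exceeds its budget.* Fix $\omega$, an arm $i$ and a time $t$, and condition on $i\in I$. Put $x:=C_{g_t}/J\ge\alpha L$. The number $X$ of arms in $I\setminus\{i\}$ that are active at time $t$ in $\omega$ is hypergeometric, with

$$\mathbb E[X]\le\frac{k-1}{N-1}C_{g_t}\le\frac kNC_{g_t}\le(1-\epsilon)x.$$

Exceeding the group budget requires $X+1>x$. Since $\epsilon x\ge2$, this implies

$$X>(1-\epsilon/2)x\ge(1+\epsilon/2)(1-\epsilon)x.$$

Apply (7) with $\delta=\epsilon/2$ and $\mu=(1-\epsilon)x\ge x/2$. The probability of this event is at most $e^{-\epsilon^2x/24}\le\epsilon/T$. A union bound over $t<T$ gives

$$\mathbb P[\tau\ge T\mid\omega,\ i\in I]\ge1-\epsilon. \tag{10}$$

*Step 3): Reward and running time.* By (8)–(10) and Lemma 2,

$$
J\,\mathbb E_I[V(I)]\ge\frac{Jk}{N}(1-\epsilon)\sum_{i=1}^N\mathbb E[F_i]
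\ge(1-2\epsilon)(1-\epsilon)^2V^N_{\rm Pri}\ge(1-4\epsilon)V^N_{\rm Pri}.
$$

The algorithm solves at most $N$ MDPs, each with at most $|\mathcal G||\mathcal S|^{2L}$ states and $2^{2L}$ actions. By LP, this takes time $n^{\mathcal O(1)}(2|\mathcal S|)^{\mathcal O(L)}$, which gives (3). To compute the expected reward exactly, average $V(I)$ over all $\binom Nk\le n^{2L}$ groups, multiply by $J$, and add the expected reward of the unused passive arms. ∎

*Deterministic contexts.* We verify the comparison made after Theorem 1, which follows the LP approach of [5], [6]. Solve the LP in the state-action probabilities of the arms for $t<T$, with the budget imposed in expectation at each time. By Lemma 2, its value is at least $(1-\epsilon)V^N_{\rm Pri}$. Its solution gives independent single-arm policies.

Enroll each arm independently with probability $1-\epsilon$. Follow the enrolled arms' policies until time $T$ or until they would exceed the budget. Condition on the enrollment and trajectory of arm $i$. The number of other activations requested at time $t$ is a sum of independent indicators with mean at most $(1-\epsilon)C_{g_t}$. Step 2) therefore applies with $x=C_{g_t}\ge\alpha L$, and the reward is at least $(1-\epsilon)^3V^N_{\rm Pri}$.

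## Appendix II: Proof of Lemma 3

*Proof.* Increasing $m$ by a factor of at most $16$, assume that $m=B^4$ with $B=2^\ell$. Let $\mathbb F$ be the extension of $\mathbb K$ of degree $8\ell$, so that $|\mathbb F|=m^{2\kappa}\ge m^2$. It can be constructed by exhaustive search in time polynomial in $m$. A uniform element of $\mathbb F$ is drawn as $8\ell$ coordinates over $\mathbb K$, each made of $\kappa$ coins.

*Step 1): Rounds.* The verifier holds a *claim* $v\in\mathbb F$. The analysis tracks a *target* $v^*\in\mathbb F$ that depends only on the coins drawn so far.

A round is specified by a vector $p^*\in\mathbb F^D$ and a map $\psi:\mathbb F^D\to\mathbb F$ with $\psi(p^*)=v^*$. Both depend only on past coins, and the verifier can evaluate $\psi$ from its memory. The prover sends $p\in\mathbb F^D$, and the verifier rejects unless $\psi(p)=v$. A random vector $e$ is then drawn. The new claim is $e^\top p$, and the new target is $e^\top p^*$. There are two types of round:

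- *Type I:* $e=(1,c,\dots,c^{D-1})$, with $c$ uniform in $\mathbb F$.
- *Type II:* $e$ is uniform in $\mathbb K^D$.

If $v=v^*$, sending $p^*$ preserves equality. If $v\ne v^*$, every accepted $p$ differs from $p^*$. In a Type I round, equality is then restored with probability at most $D/|\mathbb F|$, because a nonzero polynomial of degree below $D$ has fewer than $D$ roots. In a Type II round, the probability is at most $1/q$, because $e\mapsto e^\top(p-p^*)$ is a nonzero $\mathbb K$-linear map.

Suppose that $v^*=\sum_{x\in\Omega^r}f(x)$, where $\Omega\subseteq\mathbb F$ is fixed and $f$ is a polynomial determined by past coins, of degree below $D$ in each variable. The *sum-check* procedure consists of $r$ Type I rounds. In round $j$, the vector $p^*$ lists the coefficients of

$$X\mapsto\sum_{x_{j+1},\dots,x_r\in\Omega}f(c_1,\dots,c_{j-1},X,x_{j+1},\dots,x_r),$$

and $\psi(p)=\sum_{x\in\Omega}p(x)$. The final target is $f(c_1,\dots,c_r)$. To run these rounds, the verifier needs neither $f$ nor the earlier values $c_j$.

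*Step 2): From the formula to a function of $\mathcal O(m)$ coins.* Add unused variables if necessary, and split the variables into $\nu:=\lceil m/\ell\rceil$ blocks of size $\ell$. Identify the assignments of a block with a set $\Sigma=\{\sigma_0,\dots,\sigma_{B-1}\}\subset\mathbb F$.

For a literal $\iota$ in block $j$, let $f_\iota(X_j)$ be the polynomial of degree below $B$ that, on $\Sigma$, equals $1$ where $\iota$ is false and $0$ where it is true. Let $W(\Gamma,X)$ be the polynomial of degree below $B$ in each variable with $W(\Gamma,\sigma_a)=\Gamma^a$ for all $a$. Define

$$
\Psi(\gamma,X):=\prod_{j=1}^\nu W(\gamma_j,X_j)\prod_{\text{clauses }Q}\Big(1-\prod_{\iota\in Q}f_\iota\Big),
\qquad Z(\gamma):=\sum_{x\in\Sigma^\nu}\Psi(\gamma,x).
$$

Each satisfying assignment contributes a different monomial to $Z$, and the other assignments contribute zero. Thus $Z$ is the zero polynomial exactly when $\varphi$ is unsatisfiable.

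The verifier first draws $\gamma\in\mathbb F^\nu$ without storing it. The initial claim is $0$, and the initial target is $Z(\gamma)$. If $\varphi$ is unsatisfiable, they are equal. Otherwise, by the Schwartz–Zippel lemma, they are equal with probability at most $\nu B/|\mathbb F|$.

Each block has at most $3\ell$ literal occurrences. So $\Psi$ has degree at most $(3\ell+1)(B-1)<4\ell B$ in each $X_j$. Sum-check with $\Omega=\Sigma$ and $D=4\ell B$ changes the target to $\Psi(\gamma,\xi)$ for a random $\xi\in\mathbb F^\nu$, which is also not stored.

The pair $(\gamma,\xi)$ has $16\nu\ell\le32m$ coordinates over $\mathbb K$. Set $b:=4B$ and $d:=b^2=16\sqrt m$. Place these coordinates in a $d\times d$ matrix $Y$ and fill the other entries with zeros. This establishes (P2).

*Step 3): From this function to a linear form in $Y$.* Each $\gamma_j$ and $\xi_j$ is a fixed linear combination of entries of $Y$. Each $W$ and $f_\iota$ is a sum of at most $B^2$ monomials of degree below $2B$. Computing all sums and products by balanced binary trees gives an arithmetic circuit over $\mathbb F$ for $\Psi(\gamma,\xi)$, of polynomial size and depth $\mathcal O(\log m)$.

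Arrange the circuit in layers $x^{(0)},\dots,x^{(\Delta)}$, where $x^{(0)}$ lists the entries of $Y$ and the target is an entry of $x^{(\Delta)}$. Pad the other layers with zeros so that they are indexed by $\{0,1\}^r$. Here $\Delta,r=\mathcal O(\log m)$. Every entry of a layer $j\ge1$ has the form

$$x^{(j)}_i=A_iA'_i,$$

where $A_i$ and $A'_i$ are fixed affine functions of $x^{(j-1)}$. For a sum, a copy or a constant, take $A'_i=1$.

For a vector $A$ indexed by binary strings, write its multilinear extension as

$$\tilde A(\zeta):=\sum_i\chi_i(\zeta)A_i,\qquad\chi_i(\zeta):=\prod_l\big(i_l\zeta_l+(1-i_l)(1-\zeta_l)\big).$$

From now on the verifier stores all new coins. We maintain a target of the form $\lambda^\top x^{(j)}$, where $\lambda$ is computable in polynomial time from the stored coins. Initially $j=\Delta$ and $\lambda$ is a unit vector.

For $j\ge1$, the target equals $\sum_{i\in\{0,1\}^r}\tilde\lambda(i)\tilde A(i)\tilde A'(i)$. Sum-check with $D=4$ changes it to $\tilde\lambda(\zeta)\tilde A(\zeta)\tilde A'(\zeta)$. Next run a Type I round with

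$$p^*=\big(\tilde A(\zeta),\tilde A'(\zeta)\big),\qquad\psi(p)=\tilde\lambda(\zeta)p_1p_2.$$

The new target $\tilde A(\zeta)+c\tilde A'(\zeta)$ is affine in $x^{(j-1)}$, and the verifier can compute its coefficients. Subtracting the constant term from both claim and target restores the required form at layer $j-1$.

At layer $0$, index the entries of $Y$ by $[d]\times[b]\times[b]$, written in binary. One more sum-check, applied to $\tilde\lambda\tilde Y$, changes the target to $\tilde\lambda(\zeta)\tilde Y(\zeta)$. The weights $\chi_i(\zeta)$ factor over the three parts of the index. Therefore the target is

$$h^\top Y(\phi_1\otimes\phi_2),$$

where $h\in\mathbb F^d$ and $\phi_1,\phi_2\in\mathbb F^b$ are computable from the stored coins. The scalar $\tilde\lambda(\zeta)$ has been absorbed into $h$.

*Step 4): Moving the right-hand vector into $\mathbb K^d$.* Let $\delta_j$ be the $j$th unit vector in $\mathbb F^b$. Run a Type II round with

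$$p^*_j=h^\top Y(\delta_j\otimes\phi_2),\qquad\psi(p)=\phi_1^\top p.$$

It draws $e_1\in\mathbb K^b$ and leaves the target $h^\top Y(e_1\otimes\phi_2)$. Run a second Type II round with

$$p^*_j=h^\top Y(e_1\otimes\delta_j),\qquad\psi(p)=\phi_2^\top p.$$

It draws $e_2\in\mathbb K^b$ and leaves the target $h^\top Yu$, where $u:=e_1\otimes e_2\in\mathbb K^d$. This establishes (P3).

*Step 5): Error and memory.* If $\varphi$ is unsatisfiable, the prover who always sends $p^*$ wins. If it is satisfiable, a win requires that claim and target agree initially or become equal in some round. For large $m$, this has probability at most

$$\frac{\nu B+4\nu\ell B+\mathcal O(\log^2m)}{|\mathbb F|}+\frac2q=\mathcal O(m^{-3/4})+\frac2q\le\frac3q.$$

This proves (P4).

Between steps, the verifier stores a counter, the claim, the message and coins of the current round, and the coins of Steps 3) and 4). A message has at most $4\ell B$ field elements, or $\mathcal O(m^{1/4}\log^2m)$ bits. Step 3) uses $\mathcal O(\log^3m)$ coins, and Step 4) uses $\mathcal O(m^{1/4})$. The vectors $\lambda,h,\phi_1,\phi_2$ are recomputed when needed. The schedule is fixed and has polynomial length. This proves (P1). ∎

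## Appendix III: Proof of Theorem 2

*Proof.* The argument has three steps.

*Step 1): Size.* Since $q$ is constant and $d=\mathcal O(\sqrt m)$,

$$T_\varphi=m^{\mathcal O(1)}+q^d=2^{\mathcal O(\sqrt m)}.$$

The same bound holds for $H=2T_\varphi/\eta$. The clock, key, sketch and verifier memory each take $\mathcal O(\sqrt m)$ bits. By (P1)–(P3), each table entry can be computed in time polynomial in $m$. Malformed states are sent to $\bot$. Hence the model can be written down in time $2^{\mathcal O(\sqrt m)}$.

*Step 2): Unsatisfiable formulas.* Call the $N$ keys *balanced* if every affine hyperplane of $\mathbb K^d$ contains at most $\alpha N$ of them, counted with multiplicity. The count in a fixed hyperplane is binomial with mean $N/q\le\alpha N/2$. By (7), it exceeds $\alpha N$ with probability at most $e^{-\alpha N/6}$. There are at most $q^{d+1}$ hyperplanes. So the keys are balanced with probability at least $1-\eta/2$ whenever

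$$N\ge N_0:=\Big\lceil\frac6\alpha\ln\frac{2q^{d+1}}\eta\Big\rceil=\mathcal O(\sqrt m).$$

Consider the following policy. If the keys are not balanced, it activates nothing. Otherwise, it sends the bits of the winning prover to every arm, activates exactly the arms at risk during the audit, and activates each arm at its payment step.

In the protocol and payment stages, all arms active at a given time have the same value of $z_1$. Their keys lie in one hyperplane, so the budget is respected.

In the audit, every arm has $v=h^\top Yu$ and $w^\top=z^\top Y$. Condition (5) becomes

$$z^\top(y-Yu)=0\qquad\text{and}\qquad h^\top(y-Yu)\ne0.$$

The second condition forces $y-Yu\ne0$. This vector is the same for all arms, so the first condition places all keys at risk in one hyperplane. The budget is again respected.

On the balanced event, every arm therefore pays $1$ before time $T_\varphi$. Since $\beta^{T_\varphi}\ge1-\eta/2$, we obtain

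$$V^N_{\rm Pri}\ge(1-\eta/2)^2N\ge(1-\eta)N.$$

*Step 3): Satisfiable formulas.* Take any feasible policy. It may inspect all keys and send different bits to different arms. Condition on the keys, the policy's private randomness, and the contexts that are not used as protocol coins. The protocol coins remain independent and uniform, and each bit sent to arm $i$ is now a function of the earlier coins. So the policy acts as a prover for arm $i$, and by (P4) it wins with probability at most $3/q$. The expected number of arms on which it wins is at most $3N/q\le\eta N$.

By (P2) and (P3), $Y$ and $u$ are common to all arms. Consider the audit step $y=Yu$, and an arm on which the policy has not won. Either this arm is already in $\bot$, or

$$z^\top y=z^\top Yu=w^\top u\qquad\text{and}\qquad h^\top y=h^\top Yu\ne v.$$

In the second case it is at risk. At most $\alpha N$ such arms can be activated, and all the others move to $\bot$.

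The expected number of arms that reach the payment stage is thus at most $(\alpha+\eta)N$. Each pays at most once, so $V^N_{\rm Pri}\le(\alpha+\eta)N$. ∎
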